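\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rem}{\begin{remark}\rm}{\end{remark}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A note on spiral cones and the domain of analyticity of entropy rate
for hidden Markov processes with rare transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric Markov chain with switching probability $q$ is observed through a
noisy channel, possibly with erasures. We expand the entropy rate in the noise
parameter about a fixed positive noise level at which the channel is
informative, and let $q\to0$. We show that the radius of convergence is at
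least of order $1/\log(1/q)$ for the binary symmetric channel, $\sqrt q/\log(1/q)$
for symmetric channels on three or more letters, and $q$ for asymmetric
perturbations of the binary symmetric channel. These bounds are sharp, with exact
constants in both binary cases, for all erasure probabilities outside a set of
Hausdorff dimension zero. Without erasures, we prove that they are sharp for the
common radius of convergence of the finite block entropies.
\end{abstract}

The entropy rate of a hidden Markov process is an analytic function of its
parameters when the underlying chain has positive transition
probabilities~\cite{HM}. Han, Marcus and Peres~\cite{HMP} introduced a complex
Hilbert metric to bound the radius of convergence from below. Their example is a
binary symmetric chain seen through a binary symmetric channel, with the
expansion taken in the crossover probability $\eps$ about a point $\eps_0$. The
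estimate rests on Birkhoff's contraction coefficient. When the switching
probability $q$ is small this coefficient is about $1-2q$, and the radius
obtained is $O(q)$. In this note we ask how much of this loss is real:
\emph{how fast does the domain of analyticity shrink as the Birkhoff coefficient
tends to~$1$?}

The answer is not determined by the Birkhoff coefficient. For symmetric chains,
with $\eps_0$ fixed and $q\to0$, we find three different laws.
\begin{itemize}
\item For the example of~\cite{HMP}, the radius shrinks only logarithmically, as
$$
\frac{\pi}{2}\,\eps_0(1-\eps_0)\log\frac{1-\eps_0}{\eps_0}\cdot\frac{1}{\log(1/q)}.
$$
\item For the same example on any alphabet of three or more letters, its order is
$\sqrt q/\log(1/q)$.
\item For the binary example, with the two crossover probabilities perturbed at
different rates, it is asymptotic to an explicit multiple of $q$.
\end{itemize}
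We allow each output to be erased with a probability $\beta\in[0,1)$. The lower
bounds hold for every $\beta$. The matching upper bounds hold for all $\beta$
outside a set of Hausdorff dimension zero. We do not know whether $\beta=0$ lies
in this exceptional set. At $\beta=0$ we prove the upper bounds in two weaker
forms: for the common radius of the block entropies, and for joint analyticity in
$(\eps,\beta)$. Theorem~\ref{main} is the precise statement.

Explicit lower bounds on the radius go back to~\cite{HM,HMP}, and complex cones
were developed in general by Rugh~\cite{Rugh} and Dubois~\cite{Dubois}. For
Lyapunov exponents, Peres~\cite{Peres} and recently Thiam~\cite{Thiam} give
explicit domains of analyticity from contraction or spectral gap estimates. Zuk,
Kanter and Domany~\cite{ZKD} (see also~\cite{ZDKA}) estimated the radius at
$\eps_0=0$ numerically, and expected it to vanish with $q$. The value of the
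entropy rate for rare transitions is studied in~\cite{NOW,PQ}. To our knowledge,
the order of the radius in this regime had not been determined.

In Section~\ref{spiral} we replace neighbourhoods in the complex Hilbert metric by
cones that wind along logarithmic spirals, and show that long matrix products
preserve them. In Section~\ref{entropy} we use these cones to locate the nearest
complex zero of a word probability, and then relate that zero to the entropy
rate. The link between zeros and analyticity is the principle of Yang and
Lee~\cite{YL}. Keeping complex numbers in a sector to prevent cancellation is a
standard device~\cite{Barvinok}, and Montel's theorem was used by
Regts~\cite{Regts} to pass from absence of zeros to decay of correlations. The
subharmonicity argument in Section~\ref{singular} is due to Hartogs.

\section{Spiral Cones}\label{spiral}

Let $B\ge2$, let $\one$ be the all-ones column vector in $\mathbb R^B$, and let
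$J=\one\one^T$. For $0<q<1/B$ put
$$
\theta=1-Bq,\qquad \Pi=\theta I+qJ,\qquad
\delta=\frac{q}{1-(B-1)q},\qquad L=\log\frac1q .
$$
Thus $\Pi$ is the stochastic matrix with all off-diagonal entries equal to $q$.
By Birkhoff's theorem~\cite{Birkhoff}, it contracts the real Hilbert metric by the
factor $\tau=(1-\delta)/(1+\delta)$. We want conditions on complex diagonal
matrices $D_1,\dots,D_n$, independent of $n$, under which
\begin{equation}\label{product}
\one^TD_1\Pi D_2\cdots\Pi D_n\one\ne0 .
\end{equation}

We have $\Pi=\theta e^{2t_qJ}$, where $t_q=(2B)^{-1}\log(1/\theta)\sim q/2$. Since
$\one$ is an eigenvector of $J$, the left side of (\ref{product}) is a positive
multiple of $x\one$, where the row vector $x$ is obtained from $\one^T$ by $n$
\emph{steps}
$$
x\longmapsto x\,e^{t_qJ}\,D\,e^{t_qJ}.
$$
Each step consists of a \emph{flow} $x(t)=xe^{tJ}$, $0\le t\le t_q$, then a
multiplication by $D$, then a second flow.

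Write $x_j=e^{\xi_j+iy_j}$. We follow these logarithms continuously along a flow,
and add the logarithms of the entries of $D$ at a multiplication. Fix a real
number $\kappa$ and set
$$
\phi_j=y_j-\kappa\xi_j,\qquad \osc\phi=\max_{j,k}(\phi_j-\phi_k).
$$
The \emph{spiral cone} $\mathcal C(\alpha,M)$ consists of the vectors with
$\osc\phi\le\alpha$ and $\osc\xi\le M$. On it, $\osc y\le\alpha+|\kappa|M$. If this
is less than $\pi$, then $x\one\neq0$.

The complex Hilbert distance from $x$ to $\one^T$ is the diameter of the set
$\{\xi_j+iy_j\}$. The quantity $\osc\phi$ is the width of this set in one
direction. Its advantage is that a diagonal matrix with entries on the spiral
$\{e^{(1+i\kappa)a}:a\in\mathbb R\}$ does not change it at all.

\begin{lem}\label{flow}
Let $0<\gamma<\pi$ and $C_\gamma=\log(2/\cos(\gamma/2))$. If $\osc y(0)\le\gamma$,
then for $0<t\le1$ the coordinates of $x(t)$ are nonzero, and
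$$
\osc\xi(t)\le\min\{\osc\xi(0),\log(1/t)\}+C_\gamma .
$$
Moreover,
\begin{equation}\label{phidot}
\dot\phi_j=\sum_k\frac{|x_k|}{|x_j|}\bigl(\sin(y_k-y_j)-\kappa\cos(y_k-y_j)\bigr).
\end{equation}
\end{lem}

\begin{proof}
We have $x_j(t)=x_j+\sigma\sum_kx_k$ with $\sigma=(e^{Bt}-1)/B\ge t$. All the
summands lie in one sector of opening $\gamma$. Hence $|x_j(t)|$ lies between
$\cos(\gamma/2)$ and $1$ times $|x_j|+\sigma\|x\|_1$. The ratio of two of the
latter numbers is at most $e^{\osc\xi(0)}$, and also at most $1+1/\sigma\le2/t$.
Finally, $\phi_j=\im((1-i\kappa)\log x_j)$ and
$\frac{d}{dt}\log x_j=\sum_kx_k/x_j$, which gives (\ref{phidot}).
\end{proof}

Note that $\log(1/t_q)\le L+1$ for small $q$.

\begin{thm}\label{general}
Fix $B\ge2$ and $A>0$. There is $c>0$ such that the following holds for all small
$q$. If $|\kappa|\le c\sqrt q/L$, and all diagonal entries of $D_1,\dots,D_n$ have
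the form $e^{(1+i\kappa)a}$ with $a\in[-A,A]$, then (\ref{product}) holds.
\end{thm}

\begin{proof}
Put $\gamma=2$, $M=L+1+C_\gamma$ and $M'=M+2C_\gamma+2A$. For $c\le1$ and small
$q$ we have $M'+1\le2L$ and $|\kappa|M'\le1$. It suffices to show that each step
maps $\mathcal C(1,M)$ into itself.

We claim that a flow starting in $\mathcal C(1,M'-C_\gamma)$ keeps
$\osc\phi\le1$. Lemma~\ref{flow} gives $\osc\xi\le M'$ along such a flow. So the
numbers $m_k=|x_k|/\|x\|_1$ are at least $c_1q$, with $c_1=c_1(A,B)>0$. Suppose
that at some time $\osc\phi=1=\phi_l-\phi_j$. Each bracket in (\ref{phidot})
differs from $\sin(\phi_k-\phi_j)$ by at most $|\kappa|(M'+1)\le 2|\kappa|L$.
Therefore
$$
\dot\phi_j-\dot\phi_l\ge
\sum_km_k\left(\frac{\sin(\phi_k-\phi_j)}{m_j}+\frac{\sin(\phi_l-\phi_k)}{m_l}\right)
-2|\kappa|L\left(\frac1{m_j}+\frac1{m_l}\right).
$$
Let $m\le m'$ be the two numbers $m_j,m_l$. For each $k$ the two sines are
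nonnegative and add up to at least $\sin1$, so the sum is at least $(\sin1)/m'$.
Keeping only the terms $k=j,l$ shows that it is also at least $(\sin1)\,m'/m$.
Taking the geometric mean of these bounds,
$$
\dot\phi_j-\dot\phi_l\ge\frac{\sin1}{\sqrt m}-\frac{4|\kappa|L}{m}
\ge\frac1{\sqrt m}\left(\sin 1-\frac{4c}{\sqrt{c_1}}\right),
$$
which is positive for small $c$. Thus every difference $\phi_l-\phi_j$ that
attains $\osc\phi=1$ is strictly decreasing. This proves the claim.

Now start a step in $\mathcal C(1,M)$. The first flow ends in
$\mathcal C(1,M+C_\gamma)$. The multiplication leaves $\phi$ unchanged and leads
into $\mathcal C(1,M'-C_\gamma)$. By the claim and Lemma~\ref{flow}, the second
flow ends in $\mathcal C(1,M)$.
\end{proof}

In dimension two the factor $\sqrt q$ disappears. The next theorem also allows the
entries to leave the spiral slightly. We will see that both of its constants are
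optimal.

\begin{thm}\label{binary}
Let $B=2$, and fix $0<h<A$ and $0<\eta<1$. The following holds for all small $q$.
Suppose that $|\kappa|L\le\pi/2-\eta$, and that each of $D_1,\dots,D_n$ has the form
$\diag(e^{(1+i\kappa)a+i\nu},1)$ with $a\in[-A,A]$ and $\nu\in\mathbb R$, where either
$\nu=0$, or
$$
|a|\ge h\quad\text{and}\quad|\nu|\le2(1-\eta)\,q\cosh(h/2).
$$
Then (\ref{product}) holds.
\end{thm}

\begin{proof}
In this proof write $\xi+iy=\log(x_1/x_2)$ and $\phi=y-\kappa\xi$. A multiplication
adds $a$ to $\xi$ and $\nu$ to $\phi$. Along a flow,
$\frac{d}{dt}(\xi+iy)=-2\sinh(\xi+iy)$, so
\begin{equation}\label{two}
|\dot\xi|\le2|\sinh\xi|,\qquad\dot\phi\le-2\cosh\xi\,(\sin y-|\kappa|).
\end{equation}
Put $\gamma=\pi-\eta/2$ and $M=L+1+C_\gamma$. We show that each step maps
$\mathcal C(\pi/2,M)$ into itself. This suffices, since $|y|\le\gamma$ on that
cone for small $q$.

Whenever $|\xi|\le L+O(1)$ and $|\phi-\pi/2|\le|\nu|$, we have
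$\eta/2\le y\le\pi-\eta/2$, and then $\dot\phi<0$ by (\ref{two}). So, while
$|\xi|\le L+O(1)$, a flow cannot cross any level in
$[\pi/2-|\nu|,\pi/2+|\nu|]$ upwards. The mirror statement holds near $-\pi/2$.

By Lemma~\ref{flow}, the first flow keeps $|\xi|\le L+O(1)$, and hence keeps
$|\phi|\le\pi/2$. After the multiplication, $|\phi|\le\pi/2+|\nu|$ and
$|y|\le\gamma$. So Lemma~\ref{flow} applies to the second flow, which keeps
$|\xi|\le L+O(1)$ and ends with $|\xi|\le M$. By symmetry, it remains to exclude a
final value $\phi>\pi/2$.

Suppose this occurs. By the no-crossing property, $\nu>0$ and
$|\phi-\pi/2|\le\nu$ throughout the step. Also, the two flows together decrease
$\phi$ by less than $\nu$. Let $K=2\cosh(h/2)$ and $g(\xi)=\min\{\cosh\xi,K\}$.
Throughout the step,
$$
\cosh\xi\,(\sin y-|\kappa|)\ge(1-o(1))\,g(\xi).
$$
Indeed, if $\cosh\xi\le2K/\sin(\eta/2)$ then $y=\pi/2+o(1)$, and otherwise the left
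side is at least $K$. By (\ref{two}), $g(\xi)$ changes by only $O(q)$ during each
flow. Let $\xi_-$ and $\xi_+$ be the values of $\xi$ just before and just after the
multiplication. As $|\xi_+-\xi_-|\ge h$, we have $g(\xi_-)+g(\xi_+)\ge K$. Hence the
two flows decrease $\phi$ by at least
$$
(1-o(1))\,2t_qK=(1-o(1))\,2q\cosh(h/2).
$$
For small $q$ this exceeds $\nu$, a contradiction.
\end{proof}

\section{Domain of Analyticity for Rare Transitions}\label{entropy}

\subsection{Background and main theorem}

Let $Y$ be the stationary Markov chain on $\mathcal I=\{1,\dots,B\}$ with
transition matrix $\Pi$. We pass it through a memoryless channel that turns $j$
into $a\in\mathcal I$ with probability $E(j,a)$. Fix $\eps_0\in(0,1-1/B)$. We
consider three families $E=E^\eps$.
\begin{enumerate}
\item[(I)] $B=2$, and $E(1,2)=E(2,1)=\eps$.
\item[(II)] $B\ge3$, and $E(j,a)=\eps/(B-1)$ for all $a\ne j$.
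\item[(III)] $B=2$, $E(1,2)=\eps$, and $E(2,1)=\eps_0+s(\eps-\eps_0)$ for a fixed
real $s\neq1$.
\end{enumerate}
Each output is then independently replaced by the erasure symbol $*$ with
probability $\beta\in[0,1)$. The result is a hidden Markov process $Z$. Let
$R(q,\beta)$ be the radius of convergence of its entropy rate $H(Z)$, as a power
series in $\eps-\eps_0$. Subtracting the entropy rate of the erasure pattern, which
does not depend on $\eps$, gives
$$
F(\eps,\beta)=H(Z)+\beta\log\beta+(1-\beta)\log(1-\beta).
$$

Put $D_a=\diag(E(1,a),\dots,E(B,a))$ for $a\in\mathcal I$, and $D_*=I$. For a word
$w=w_1\cdots w_n$ over $\mathcal I\cup\{*\}$, define the polynomial
$$
P_w(\eps)=\tfrac1B\,\one^TD_{w_1}\Pi D_{w_2}\cdots\Pi D_{w_n}\one .
$$
The probability that $Z_1^n=w$ is $\mu(w)P_w$, where $\mu(w)$ has one factor
$\beta$ for each $*$ and one factor $1-\beta$ for each other letter. Let $r=r(q)$ be
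the distance from $\eps_0$ to the set of complex zeros of all the $P_w$. Let
$r_0=r_0(q)\ge r$ be the same distance for words without erasures. Neither depends
on $\beta$. Write $U(\rho)=\{\eps\in\mathbb C:|\eps-\eps_0|<\rho\}$.

\begin{thm}\label{main}
Fix $B$, $\eps_0$ and, in case (III), $s$. As $q\to0$,
\begin{align*}
r\sim r_0&\sim\frac{\pi}{2}\,\eps_0(1-\eps_0)\log\frac{1-\eps_0}{\eps_0}\cdot\frac1{\log(1/q)}
&&\text{in case (I)},\\
r\asymp r_0&\asymp\frac{\sqrt q}{\log(1/q)}&&\text{in case (II)},\\
r\sim r_0&\sim\frac{2\sqrt{\eps_0(1-\eps_0)}}{|1-s|\,(1-2\eps_0)}\;q
&&\text{in case (III)}.
\end{align*}
In each case, the following hold for all sufficiently small $q$.
\begin{enumerate}
\item $R(q,\beta)\ge r$ for every $\beta\in[0,1)$.
\item $R(q,\beta)=r$ for every $\beta\in[0,1)$ outside a set, depending on $q$, of
Hausdorff dimension zero.
\item There are no $\beta_0\in[0,1)$ and $r'>r$ such that $F$ extends
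holomorphically to the product of $U(r')$ with a complex neighbourhood of $\beta_0$.
\item For $\beta=0$, the largest disc about $\eps_0$ to which all the block entropies
$H(Z_1^n)$ extend holomorphically is $U(r_0)$. The same is true for the conditional
entropies $H(Z_n|Z_1^{n-1})$.
\end{enumerate}
\end{thm}

We prove the asymptotic formulas in Section~\ref{zeros}, part 1 in
Section~\ref{continuation}, and parts 2--4 in Section~\ref{singular}. Implied
constants may depend on $B$, $\eps_0$ and $s$.

\subsection{The nearest zero}\label{zeros}

Put
$$
h(\eps)=\log\frac{(B-1)(1-\eps)}{\eps},\qquad h_0=h(\eps_0)>0,\qquad
h'(\eps_0)=-\frac1{\eps_0(1-\eps_0)}.
$$
In case (III) we also put $b_0=(1-s)(1-2\eps_0)/(\eps_0(1-\eps_0))$ and
$$
K_0=2\cosh(h_0/2)=(\eps_0(1-\eps_0))^{-1/2}.
$$
The constant claimed in that case is $2K_0/|b_0|$. Since $r\le r_0$, it is enough to
bound $r$ from below and $r_0$ from above.

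\paragraph{Lower bounds.}
In cases (I) and (II), $D_a$ is a scalar multiple of the diagonal matrix with
$e^{h}$ in position $a$ and $1$ elsewhere, where $h=h(\eps)$. Take
$\kappa=\im h/\re h$. Then $h=(1+i\kappa)\re h$, and as $\eps\to\eps_0$,
$$
|\kappa|\le(1+o(1))\frac{|\eps-\eps_0|}{\eps_0(1-\eps_0)h_0}.
$$
Theorem~\ref{binary} with $\nu=0$ gives the lower bound in case (I).
Theorem~\ref{general} gives it in case (II).

In case (III), let $\eps-\eps_0=O(q)$. For $a=1,2$, the matrix $D_a$ is a multiple of
$\diag(e^{h_a},1)$, where $h_1=h_0+O(q)$, $h_2=-h_0+O(q)$ and
\begin{equation}\label{drift}
h_1+h_2=\log\frac{E(1,1)E(1,2)}{E(2,1)E(2,2)}=b_0(\eps-\eps_0)+O(q^2).
\end{equation}
Solve the two equations $\im h_a=\kappa\re h_a+\nu$ for $\kappa$ and $\nu$. This gives
$\kappa=O(q)$ and $\nu=\frac12b_0\im\eps+O(q^2)$. Theorem~\ref{binary}, with its
parameter $h$ slightly less than $h_0$, yields $r\ge(1-o(1))\,2K_0q/|b_0|$.

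\medskip
For the upper bounds we exhibit words that have two explanations of comparable
likelihood. A small complex change in $\eps$ makes these cancel. In cases (I) and
(II), put $\Lambda=e^h$. For $w$ without erasures and $\eps$ near $\eps_0$, $P_w$ is a
nonzero multiple of
$$
Q_w=\sum_{\sigma\in\mathcal I^{|w|}}
\delta^{\#\{t:\,\sigma_t\ne\sigma_{t+1}\}}\,\Lambda^{\#\{t:\,\sigma_t=w_t\}} .
$$
We call the two exponents the numbers of \emph{jumps} and \emph{matches} of the path
$\sigma$.

\paragraph{Upper bound in case (I).}
Define
$$
c_k(h)=\frac{\Lambda+1}{\Lambda-1}+k(1+\Lambda^{-1}),\qquad k\ge0,
$$
and fix $0<\eta<1/2$. The sequence $\log c_k(h_0)$ tends to infinity with increments
tending to zero. So finitely many of its terms are $\eta$-dense modulo $h_0$. We can
therefore choose integers $k=O_\eta(1)$ and $n=2L/h_0+O_\eta(1)$ such that
$$
\delta^2e^{nh_0}c_k(h_0)c_0(h_0)=e^{\eta'},\qquad|\eta'|\le\eta .
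$$
Take $w=1^n(21)^k2^n1^n$, and let $h=h_0+z/n$ with $|z|\le5$. Then
$|\Lambda|^n\asymp q^{-2}$.

Let $S(t)$ be the number of $1$'s minus the number of $2$'s in $w_1\cdots w_t$. It
rises to $n$, dips $k$ times to $n-1$, descends to $0$, and rises to $n$ again. The
contributions to $Q_w/\Lambda^{2n+k}$ are as follows.
\begin{itemize}
\item The constant path $1$ contributes $1$.
\item A path $1\to2\to1$ with jumps after positions $t_1<t_2$ contributes
$\delta^2\Lambda^{S(t_1)-S(t_2)}$. Over the pairs separated by the midpoint of the
descent, the sum factors into geometric series and equals
$\delta^2\Lambda^n(c_k(h)c_0(h)+o(1))$. The other pairs have
$S(t_1)-S(t_2)\le n/2+1$, and contribute $O(L^2q)$.
\item The constant path $2$ contributes $\Lambda^{-n}$. Every remaining path with one
or two jumps has at most $2n+k$ matches, so these contribute $O(Lq)$.
\item Paths with three or more jumps have at most $3n+2k$ matches, and contribute
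$O(L^3q^3|\Lambda|^n)=O(L^3q)$.
\end{itemize}
Thus $Q_w/\Lambda^{2n+k}=1+e^{z+\eta'}+o(1)$, uniformly in $z$. By Rouch\'e's theorem,
for small $q$ there is a zero within $\eta$ of $z=i\pi-\eta'$. Hence
$$
r_0\le(1+o(1))\,\eps_0(1-\eps_0)\frac{(\pi+2\eta)h_0}{2L},
$$
and $\eta$ is arbitrary.

\paragraph{Upper bound in case (II).}
Here one explanation stays in state $3$, while the other alternates between states
$1$ and $2$. For $\{a,b\}=\{1,2\}$ and $m=L/(2h_0)+O(1)$, consider the segment
$$
v(a,b,m)=(aaa33)^m(bbb33)^m .
$$
Its transfer matrix $\Gamma$ is defined as follows: $\Gamma(j,l)$ is the total weight
of the paths from $\sigma_1=j$ to $\sigma_{10m+1}=l$, divided by $\Lambda^{4m}$, with
matches counted in the first $10m$ positions. We first estimate it at $h=h_0$, where
$\Lambda^m\asymp q^{-1/2}$.
\begin{itemize}
\item The constant path $3$ contributes $1$. The other constant paths have at most
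$3m$ matches and contribute $O(\sqrt q)$.
\item A path with a single jump $a\to b$, at distance $5d$ from the middle, has
$6m-3d+O(1)$ matches, and at best exactly $6m$. These paths contribute
$\varrho_m(h)=\delta\Lambda^{2m}f_m(h)$, where $f_m(h_0)\ge1$, and $f_m,f_m'$ are
bounded near $h_0$ uniformly in $m$.
\item A path with a single jump $a\to3$ or $3\to b$, at distance $5d$ from the middle,
has at most $5m-d+O(1)$ matches. These contribute $O(q\Lambda^m)=O(\sqrt q)$.
\item Every other path with one jump has at most $4m+O(1)$ matches. These contribute
$O(Lq)$.
\item A constant stretch of length $\ell$ has at most $3\ell/5+O(1)$ matches. So a path
with $p\ge2$ jumps has at most $6m+O(p)$. These contribute
$O(\Lambda^{2m}\sum_{p\ge2}(CLq)^p)=O(L^2q)$.
\end{itemize}
So $\Gamma=G+G'$, where the only nonzero entries of $G$ are $G(3,3)=1$ and
$G(a,b)=\varrho_m$. The entries of $G'$ are combinations of powers of $\Lambda$ with
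nonnegative coefficients, and are $O(\sqrt q)$ at $h_0$.

Since $\varrho_m(h_0)\asymp qe^{2mh_0}$, there are integers $m_\pm=L/(2h_0)+O(1)$ and a
constant $C_1$ with
$$
C_1^{-1}\le\varrho_{m_-}(h_0)\le1\le\varrho_{m_+}(h_0)\le C_1 .
$$
Choose $m_1,m_2,\dots$ in turn: take $m_t=m_+$ if
$\prod_{u<t}\varrho_{m_u}(h_0)\le1$, and $m_t=m_-$ otherwise. All these partial products
then lie in $[C_1^{-1},C_1]$. For a small constant $c\in(0,1)$, let
$N=\lfloor c/\sqrt q\rfloor$ and
$$
w=v(1,2,m_1)\,v(2,1,m_2)\,v(1,2,m_3)\cdots\qquad(N\text{ segments}).
$$
Put $n=2\sum_{t\le N} m_t\asymp NL$, so that $|w|=5n$.

Up to a nonzero factor, $Q_w$ equals $\one^T\prod_t(G_t+G_t')\one$. At $h_0$, any product
of consecutive $G_t$ has entries at most $C_1^2$. Therefore the terms containing at
least one factor $G_t'$ add up to $O((1+C\sqrt q)^N-1)=O(c)$. Their sum is a
nonnegative combination of powers $\Lambda^p$ with $|p|\le3n$. So it remains $O(c)$ for
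$h=h_0+z/n$ with $|z|\le C_2:=\log C_1+\pi+1$. For such $z$,
$$
\one^T\prod_t(G_t+G_t')\one=1+\varrho\,e^{z+O(N/n)}+O(c),
$$
where $\varrho=\prod_t\varrho_{m_t}(h_0)\in[C_1^{-1},C_1]$, the constants do not depend on
$c$, and $N/n\to0$. On the unit circle about $i\pi-\log\varrho$ we have
$|1+\varrho e^z|>1/4$. For small fixed $c$ and small $q$, Rouch\'e's theorem gives a zero
inside this circle. Hence $r_0=O(1/n)=O(\sqrt q/L)$.

\paragraph{Upper bound in case (III).}
Put $\eps=\eps_0+qz$, with $z$ in a compact set. By (\ref{drift}), $D_1\Pi D_2\Pi$ is a
nonzero scalar multiple of $I+qG+O(q^2)$, where
$$
G=\begin{pmatrix}b_0z/2&1+e^{h_0}\\1+e^{-h_0}&-b_0z/2\end{pmatrix}.
$$
We have $\one^TG\one=K_0^2$ and $G^2=-\omega^2I$, where $\omega^2=-K_0^2-b_0^2z^2/4$. Fix
$t>0$ and take $w=(12)^{\lfloor t/q\rfloor}$. After removing the scalar factors, $P_w$
converges locally uniformly in $z$ to
$$
\tfrac12\one^Te^{tG}\one=\cos t\omega+\frac{K_0^2}{2}\,\frac{\sin t\omega}{\omega}.
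$$
This changes sign for $0<\omega<\pi/t$. So it has a zero $z$ on the imaginary axis with
$|b_0z|\le2(K_0^2+\pi^2/t^2)^{1/2}$. Applying Hurwitz's theorem and then letting
$t\to\infty$, we get $r_0\le(1+o(1))\,2K_0q/|b_0|$.

This proves the three asymptotic formulas.

\subsection{Continuation up to the nearest zero}\label{continuation}

At $\eps=\eps_0$, for $j\ne l$,
$$
B\sum_{a\in\mathcal I}E(j,a)E(l,a)=1-\Bigl(1-\frac{B\eps_0}{B-1}\Bigr)^2<1 .
$$
Since $r\to0$, we may take $q$ so small that $r>0$ and
\begin{equation}\label{overlap}
B\sum_{a\in\mathcal I}|E(j,a)E(l,a)|\le1\qquad(\eps\in U(r),\ j\ne l).
\end{equation}
From now on $q$ is fixed, and constants may depend on it. Let
$\lambda=1-\sum_k\Pi_{1k}\Pi_{2k}<1$, and let
$$
V=\{\beta\in\mathbb C:|\beta|+|1-\beta|<\lambda^{-1/2}\}.
$$
This is an open ellipse containing $[0,1]$. Using the branches of $\log P_w$ that are
real at $\eps_0$, define holomorphic functions on $U(r)\times V$ by
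$$
F_n=-\sum_{|w|=n}\mu(w)P_w\log P_w .
$$
For real parameters, $F_n$ is $H(Z_1^n)$ minus the entropy of the erasure pattern, and so
$F_n-F_{n-1}\to F$. The next proposition proves part 1 of Theorem~\ref{main}.

\begin{prop}\label{converge}
The functions $F_n-F_{n-1}$ converge locally uniformly on $U(r)\times V$.
\end{prop}

\begin{proof}
We have $\sum_b\mu(b)P_{wb}=\sum_a\mu(a)P_{aw}=P_w$, where the letters range over
$\mathcal I\cup\{*\}$. Hence
\begin{equation}\label{second}
F_{n+2}-2F_{n+1}+F_n=-\sum_{a,b}\sum_{|w|=n}\mu(awb)P_{awb}\,\ell_{awb},
\end{equation}
where $\ell_{awb}=\log P_{awb}+\log P_w-\log P_{aw}-\log P_{wb}$. We show that
(\ref{second}) is exponentially small on compact sets.

Consider $g_{w,b}=P_{wb}/(P_wP_b)$. Since $\Pi^2=\theta\Pi+(1-\theta)J/B$,
$$
P_{w*b}=\theta P_{wb}+(1-\theta)P_wP_b .
$$
So on $U(r)$ the function $g_{w,b}$ omits both $0$ and $-(1-\theta)/\theta$. At $\eps_0$ it
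is bounded above and below by positive constants independent of $w$. By the theorems of
Montel and Hurwitz, the functions $\log g_{w,b}$ are locally uniformly bounded. In
particular, so are $P_{awb}/P_{aw}$ and $\ell_{awb}=\log g_{aw,b}-\log g_{w,b}$. Reversing a
word does not change $P_w$, so the same holds for $P_{awb}/P_{wb}$.

For real $\eps$ near $\eps_0$, positive diagonal matrices are isometries of the Hilbert
metric, and Birkhoff's theorem gives $\ell_{awb}=O(\tau^n)$. By Vitali's theorem,
$\max_{a,b,|w|=n}|\ell_{awb}|\to0$ locally uniformly on $U(r)$. On a given compact set and
for large $n$, we therefore have $|\ell_{awb}|\le2|e^{\ell_{awb}}-1|^{1/2}$. It follows that
$$
|P_{awb}\,\ell_{awb}|\le2\left|\frac{P_{awb}^2}{P_{aw}P_{wb}}\right|^{1/2}|\Delta|^{1/2}
\le C|\Delta|^{1/2},\qquad\Delta=P_{awb}P_w-P_{aw}P_{wb}.
$$

Let $M_w=\Pi D_{w_1}\Pi\cdots D_{w_n}\Pi$. Then $B^2\Delta$ is the determinant of the
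$2\times2$ matrix $(xM_wx')$, with $x\in\{\one^TD_a,\one^T\}$ and $x'\in\{D_b\one,\one\}$.
For a matrix $X$, write $\widehat X$ for the matrix of absolute values of its $2\times2$
minors. By the Cauchy--Binet formula, $|\Delta|\le CW(w)$, where $W(w)$ is the sum of the
entries of
$\widehat\Pi\widehat D_{w_1}\widehat\Pi\cdots\widehat D_{w_n}\widehat\Pi$.
The row of $\widehat\Pi$ indexed by $\{j,l\}$ has sum at most
$\sum_{k\ne k'}\Pi_{jk}\Pi_{lk'}=\lambda$.

Let $e(w)$ be the number of unerased letters in $w$, and put $\gamma=|\beta|+|1-\beta|$.
By (\ref{overlap}), the diagonal matrix $\sum_a|\mu(a)|B^{e(a)}\widehat D_a$ has entries at
most $\gamma$. So
$$
\sum_{|w|=n}|\mu(w)|B^{e(w)}W(w)\le C(\lambda\gamma)^n,\qquad
\sum_{|w|=n}|\mu(w)|B^{-e(w)}=\gamma^n .
$$
By the Cauchy--Schwarz inequality, (\ref{second}) is $O((\gamma\sqrt\lambda)^n)$. This is
summable, uniformly on compact subsets of $U(r)\times V$.
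\end{proof}

\subsection{No continuation beyond it}\label{singular}

Each zero of a word probability gives a logarithmic singularity in one term of the
entropy. We must rule out cancellation between terms. For finite sums this is easy.

\begin{lem}\label{finite}
Let $p_1,\dots,p_m$ be polynomials that are positive at $\eps_0$ and not all constant. The
radius of convergence of $\sum_jp_j\log p_j$ at $\eps_0$ is the distance from $\eps_0$ to
the nearest zero of any $p_j$.
\end{lem}

\begin{proof}
Let $\eps_*$ be a nearest zero, and let $n_j\ge0$ be its multiplicity in $p_j$. Near
$\eps_*$, the sum differs from $(\sum_jn_jp_j)\log(\eps-\eps_*)$ by a holomorphic function.
The polynomial $\sum_jn_jp_j$ is positive at $\eps_0$, so it is not identically zero. Hence
$\eps_*$ is a singularity.
\end{proof}

Part 4 of Theorem~\ref{main} follows, since the conditional entropies are the successive
differences of the block entropies. For the entropy rate, we first expand about total
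erasure, which separates words according to their number of unerased letters.

\begin{lem}\label{coefficients}
Write $F=\sum_kA_k(\eps)(1-\beta)^k$ near $\beta=1$. For every $r'>r$, some $A_k$ does not
extend holomorphically to $U(r')$.
\end{lem}

\begin{proof}
For a finite set $T$ of positions, let $H_T=-\sum P_w\log P_w$, summed over the words whose
unerased positions are exactly $T$. This depends only on the gaps of $T$, and
$H_\emptyset=0$. Put $I_S=\sum_{T\subset S}(-1)^{|S\setminus T|}H_T$. Then
$F_n=\sum_{S\subset\{1,\dots,n\}}(1-\beta)^{|S|}I_S$. By Proposition~\ref{converge}, on $U(r)$,
\begin{equation}\label{Ak}
A_k=\lim_{n\to\infty}\ \sum_{1\in S\subset\{1,\dots,n\},\ |S|=k}I_S .
\end{equation}

Let $k$ be the least number of unerased letters in a word $w$ for which $P_w$ has a zero in
$U(r')$. Choose $r''<r'$ so that such a zero lies in $U(r'')$.

If the unerased letters of $w$ are separated by gaps $g_1,g_2,\dots$, then $P_w$ is a
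polynomial in $\eps$ and the variables $s_j=\theta^{g_j}$, because
$\Pi^g=\theta^gI+(1-\theta^g)J/B$. At $s_j=0$ it factors as $P_{w'}P_{w''}$, where $w'$ and
$w''$ are the parts on the two sides of that gap. The set $\{0,\theta,\theta^2,\dots\}$ is
compact. So, on the closure of $U(r'')$, the $P_w$ with fewer than $k$ unerased letters are
uniformly bounded away from zero. Consequently, a word with at most $k$ unerased letters,
cut at a gap of length at least $g$, satisfies
$$
P_w=P_{w'}P_{w''}(1+O(\theta^g))\quad\text{on }U(r'').
$$

Now let $|S|=k$, and split $S=S'\cup S''$ at its largest gap $g$. If $g$ is large, then for
every $T\subset S$ the function $H_T$ is holomorphic on $U(r'')$, and
$$
H_T-H_{T\cap S'}-H_{T\cap S''}=-\sum_wP_w\log\frac{P_w}{P_{w'}P_{w''}}=O(\theta^g).
$$
The terms $H_{T\cap S'}$ and $H_{T\cap S''}$ cancel in the alternating sum defining $I_S$, so
$I_S=O(\theta^g)$. At most $g^k$ of the sets in (\ref{Ak}) have largest gap $g$. Thus the
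sets with a large gap contribute a holomorphic function on $U(r'')$, and none of their words
has a zero there.

Finitely many sets $S$ remain. For each of them, $I_S-H_S$ is holomorphic on $U(r'')$ by
the minimality of $k$. One of them carries a word with a zero in $U(r'')$. By
Lemma~\ref{finite}, the sum of their $H_S$ does not extend holomorphically to $U(r'')$.
Hence neither does $A_k$.
\end{proof}

We use the following facts from potential theory~\cite[Section 3.4]{Ransford}. Let $u_k$ be
subharmonic functions on a plane domain, locally uniformly bounded above. Let
$u=\limsup u_k$, and let $u^*$ be its upper semicontinuous regularization. Then $u^*$ is
subharmonic or identically $-\infty$, and $u=u^*$ outside a Borel polar set. Such a set has
Hausdorff dimension zero. Moreover (Hartogs's lemma), if $u\le C$ on an open set and $C'>C$,
then on each compact subset $u_k\le C'$ for all large $k$.

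\begin{proof}[Proof of parts 2 and 3 of Theorem~\ref{main}]
Write $F=\sum_ka_k(\beta)(\eps-\eps_0)^k$, and let $u_k=k^{-1}\log|a_k|$ on $V$. By
Proposition~\ref{converge} and Cauchy's estimates, the $u_k$ are locally uniformly bounded
above, and $u^*\le-\log r$. Also $R(q,\beta)=e^{-u(\beta)}$ for $\beta\in[0,1)$.

Suppose that $u^*$ is not identically $-\log r$. By the maximum principle,
$u^*(1)<-\log r$. So for some $r'>r$ we have $u\le-\log r'$ on a disc $V'$ about $1$. By
Hartogs's lemma, the series for $F$ converges locally uniformly on $U(r')\times V'$. Then
every $A_k$ extends to $U(r')$, contradicting Lemma~\ref{coefficients}.

Hence $u^*\equiv-\log r$. Since $u=u^*$ outside a polar set, part 2 follows. An extension as
in part 3 would give $u\le-\log r'$ near $\beta_0$, and so $u^*(\beta_0)<-\log r$, which is
impossible.
\end{proof}

\subsection{Example}

Take $B=2$, $\beta=0$ and $\eps_0=0.4$. This is the setting of Figure~1 of~\cite{HMP}, with
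$p=1-q$. Condition $(1'')$ of that paper, tested at the point $x=1$, requires a contraction
constant of at least $1-2q$. Its condition $(2'')$ then forces $|h(\eps)-h_0|\le2q$ on the
disc. So those conditions certify a radius of at most $(0.48+o(1))\,q$. Theorem~\ref{main}
gives
$$
R(q,0)\ge\frac{0.12\,\pi\log(3/2)-o(1)}{\log(1/q)},\qquad 0.12\,\pi\log(3/2)\approx0.1529 .
$$
By part 4, no argument that continues all the conditional entropies to a common disc can
improve this constant.

Now keep the same process, but vary only one of its two crossover probabilities. This is
case (III) with $s=0$, and the common radius of the block entropies drops to
$(2\sqrt6+o(1))\,q$. So the order $q$ suggested by the Birkhoff coefficient does occur. Among
the real directions $(1,s)$, it occurs in every one except the symmetric direction $s=1$.

\begin{rem}
It remains open whether $R(q,0)\sim r_0$ in cases (I) and (III), and whether
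$R(q,0)\asymp r_0$ in case (II). A larger radius would require the singularities of the block
entropies to cancel in the limit. By parts 2 and 3 of Theorem~\ref{main}, such a cancellation
could not survive the introduction of a generic erasure probability, however small.
\end{rem}

\end{document}
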